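# Adaptive Region-Based Active Learning: The Exact Label Complexity for Every Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line active learning of a partition of the input space into at most $\kappa$ regions, with one hypothesis per region from a finite set $\mathcal H$. The loss is an arbitrary bounded function. We give an algorithm that competes with the best tree partition of every size up to $\kappa$, and whose label complexity involves no disagreement coefficient. A matching lower bound shows that, for large $\mathcal H$, the minimax number of labels for excess error $\epsilon$ at best-in-class error $r$ is
$$(2+o(1))\,\psi(r)^2\,\frac{\kappa\log|\mathcal H|}{\epsilon^2},$$
where $\psi$ is an explicit function determined by the loss. The factor $\psi(r)^2$ equals $r^2$ for the zero-one, absolute and square losses. It is of order $r^{1+2/p}$ for the $p$-th power loss with binary labels and $p\ge 2$, and of order $r$ for the logistic loss. These results improve both guarantees in the main theorem of Cortes et al. (2020). For finite classes, they also extend the optimal rate of Hanneke (2025) to all bounded losses and determine its leading constant.

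## 1. Introduction

When labels are expensive and unlabeled points are cheap, a learner can lower its cost by choosing which labels to see. How much it can save depends on the hypothesis set, on the best-in-class error and, as we will show, on the loss function.

Most of the theory of agnostic active learning concerns the zero-one loss and uses the disagreement coefficient (Hanneke, 2007; Dasgupta et al., 2007). Hanneke (2014) gives a survey. This coefficient can be large enough to cancel all savings, and for decision trees it can be polynomial in the size of the data set (Soltani Moakhar et al., 2026). Hanneke (2025) removed it from the leading term. For binary classes of VC dimension $d$ and best-in-class error $r$, his leading term is of order $r^2(d+\log(1/\delta))/\epsilon^2$. This matches the lower bounds of Kääriäinen (2006) and Beygelzimer et al. (2009) up to constant factors. For general bounded losses, the standard guarantees are those of IWAL (Beygelzimer et al., 2009) and its refinements (Cortes et al., 2019), which retain the coefficient.

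Cortes et al. (2020) proposed to enlarge the hypothesis set during learning. Their algorithm, ARBAL, greedily splits $\mathbb R^D$ into $K\le\kappa$ regions and then runs IWAL in each. Let $\sigma_T=\kappa D\log(8T^3|\mathcal H|^3\kappa D/\delta)$. Their main result (Theorem 3) states that after $T$ rounds, with probability at least $1-\delta$,
$$R(\hat h)\le R_U+\sqrt{\frac{32K\sigma_T}{T}}+\frac{16K\sigma_T}{T}.\tag{1}$$
Here $R_U=R^*-\gamma(K-1)$ bounds the best-in-class error of the partition found, $R^*$ is the best error in $\mathcal H$, and $\gamma$ is the splitting threshold. When the split phase is short, their label bound has leading term $4\theta_{\max}R_UT$, where $\theta_{\max}$ is the largest disagreement coefficient of a region.

This result leaves three questions. Can a learner compete with the best partition, rather than the one a greedy search finds? Is $\theta_{\max}$ needed? What is the correct dependence on the best-in-class error for a given loss? We answer them with a new algorithm, VARBAL (Variance-balanced Adaptive Region-Based Active Learning), and a lower bound.

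Several of our tools come from earlier work. The risk estimator is the doubly robust one (Robins et al., 1994), used with active sampling by Chen et al. (2022) and Zrnic and Candès (2024). Huang et al. (2015) choose a query function that controls the variance of all hypotheses at once, as Dudík et al. (2011) did for contextual bandits. Lattimore and Szepesvári (2020) choose a sampling rule and an estimator jointly by a convex program. Query probabilities based on the spread of weighted experts appear in van der Hoeven et al. (2022) and Castro et al. (2023). Our lower bound adapts the strong soft-covering argument of Goldfeld et al. (2016). To our knowledge, the function $\psi$ and the resulting characterization are new.

Our results are as follows. Let $R_K$ be the error of the best tree with $K$ regions.

- VARBAL returns a tree of error at most $\min_{K\le\kappa}\{R_K+O(\sqrt{K\log(|\mathcal H|DT/\delta)/T})\}$ (Corollary 7). This replaces $R_U$ in (1) by $R_K\le R_U$ and divides the square-root term by $\sqrt{2\kappa D}$.
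- The leading term of its label complexity is $2.3\,\psi(R_\kappa)^2T$. We always have $\psi(R_\kappa)^2\le R_U$, and for many losses $\psi(R_\kappa)^2\le R_U^2$.
- For every bounded loss, the leading term in the general guarantee (Theorem 6) is asymptotically minimax optimal, including its constant (Theorem 8 and Corollary 9). For the binary zero-one loss this holds against arbitrary, possibly improper, learners.

Section 2 describes the setting and defines $\psi$. Section 3 presents the algorithm and Section 4 the upper and lower bounds. Section 5 evaluates $\psi$ for common losses. Proofs are in the appendices.

## 2. Learning scenario

Let $\mathcal X\subseteq\mathbb R^D$ be the input space, $\mathcal Y$ the label space, $\mathcal Z$ the prediction space, and $\ell\colon\mathcal Z\times\mathcal Y\to[0,1]$ the loss. We assume $\inf\ell=0$. This can be arranged by subtracting a constant, which leaves excess errors unchanged. The labels need not be binary and the loss need not be Lipschitz. We take all functions and selections below to be measurable. This is possible, for example, if $\mathcal Y$ is countable, or if it is a separable metric space and $\ell$ is continuous in $y$.

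The pairs $(x_t,y_t)$, $t\in[T]$, are i.i.d. from an unknown distribution, and $R(f)=\mathbb E[\ell(f(x),y)]$. In round $t$ the learner sees $x_t$ and decides irrevocably whether to request $y_t$. It has no other access to the distribution.

Let $\mathcal H$ be a finite set of functions from $\mathcal X$ to $\mathcal Z$. A *tree* is a binary tree with a test $x[d]\le c$ at each internal node, where $c\in[-\infty,\infty)$, and a hypothesis from $\mathcal H$ at each leaf. The leaves are the regions, and they may be empty. We write $K(f)$ for the number of leaves of $f$, and $R_K$ for the infimum of $R$ over trees with $K$ leaves. Thus $R^*=R_1\ge R_2\ge\cdots$. For $\delta\in(0,1)$ and $K\in[\kappa]$, set
$$L_0=\log\frac{16}{\delta},\qquad L_K=K\log|\mathcal H|+(K-1)\log(8DT)+L_0,$$
$$\sigma_K=\big(\sqrt{L_K}+\sqrt{L_0}\big)^2,\qquad \sigma=\sigma_\kappa .$$
The symbol $\sigma_T$ is reserved for the quantity in (1).

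Let $\pi$ and $P$ be finitely supported distributions on $\mathcal Z$ and $\mathcal Y$. A distribution in an argument of $\ell$ denotes an average over that argument. Define
$$I(z,y)=\ell(z,y)-\ell(\pi,y)-\ell(z,P)+\ell(\pi,P),\qquad \iota(\pi,P)=\big(\mathbb E_{\pi\otimes P}[I^2]\big)^{1/2}.$$
The function $I$ is the interaction term in the analysis-of-variance decomposition of $\ell$. It has mean zero in each argument when the other is fixed. The other terms of the decomposition cost no labels: a function of $z$ alone can be evaluated without the label, and a function of $y$ alone is the same for all predictors.

The *interaction modulus* of the loss is defined by $\psi(0)=0$ and, for $r>0$,
$$\psi(r)=\sup\Big\{\sum_j a_j\,\iota(\pi_j,P_j)\;:\;\sum_j a_j\,\ell(\pi_j,P_j)\le r\Big\}.\tag{2}$$
The supremum is over finite families $(a_j,\pi_j,P_j)$ with $a_j\ge0$ and $\sum_ja_j=1$.

Since $I$ is an orthogonal projection of $\ell-\ell(\pi,P)$, we have $\iota(\pi,P)^2\le\operatorname{Var}(\ell)\le\min\{\ell(\pi,P),1/4\}$. It follows that $\psi$ is nondecreasing and concave, with
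$$\psi(r)\le\min\{\sqrt r,1/2\},\qquad \psi(cr+r')\le c\,\psi(r)+\sqrt{r'}\quad(c\ge1,\ r'\ge0).\tag{3}$$

## 3. Algorithm

VARBAL takes an accuracy $\epsilon$ and a slack $\alpha$, which throughout this section satisfy
$$0<\alpha\le\frac1{100},\qquad 0<\epsilon\le\alpha^2,\qquad T\ge\frac{\sigma}{\alpha^2\epsilon}.\tag{4}$$
It has two phases. The short *design phase* learns a query function and an imputed loss that work for all candidate trees at once. The *sampling phase* uses them to estimate the errors of the trees. The partition is chosen only at the end.

> **Algorithm 1: VARBAL$(\mathcal H,\kappa,T,\epsilon,\alpha,\delta)$**
>
> Set $\tau=\lceil\sigma/(\alpha\epsilon)\rceil$ and $T'=T-3\tau$.
>
> 1. In rounds $1,\dots,\tau$, request no labels. Let $\mathcal F$ be the set of trees with at most $\kappa$ leaves whose thresholds on each coordinate $d$ lie in $\{-\infty,x_1[d],\dots,x_\tau[d]\}$.
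> 2. In rounds $\tau+1,\dots,2\tau$, request all labels. Let $\hat r$ be the least empirical error over $\mathcal F$ on these rounds. Set $\bar r=(1+3\alpha)\hat r+4\epsilon$ and $s=\sqrt{\psi(\bar r)^2+\epsilon/\alpha^2}$.
> 3. In rounds $2\tau+1,\dots,3\tau$, request all labels and run Algorithm 2 to obtain $\bar q,\bar m,\hat\mu$.
> 4. Set $n=2\sigma s^2/\epsilon^2$. In each remaining round, draw $Q_t\in\{0,1\}$ with mean $p(x_t)=\min\{1,\,n\bar q(x_t)/(T'\hat\mu)\}$, and request $y_t$ if $Q_t=1$.
> 5. Return $\hat h\in\arg\min_{f\in\mathcal F}\{\widetilde R(f)+\operatorname{pen}(f)\}$, with the definitions of Section 3.2.

Cortes et al. (2020) observed that pruning hypotheses before the partition is fixed can discard the best predictor of a later region. VARBAL avoids this difficulty because it never prunes. Its savings come entirely from variance reduction.

### 3.1 Design phase

Steps 1 and 2 reduce the problem to a finite class and estimate the best-in-class error.

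**Lemma 1.** Fix $K\le\kappa$. With probability at least $1-\delta/16$, the class $\mathcal F$ contains a tree $f_K$ with $K$ leaves and $R(f_K)\le R_K+3\alpha\epsilon\,\sigma_K/\sigma$.

**Lemma 2.** With probability at least $1-\delta/4$, some $f\in\mathcal F$ has $R(f)\le\bar r$, and
$$(1+1.9\alpha)R_\kappa+2.9\epsilon\le\bar r\le(1+5\alpha)R_\kappa+6\epsilon .$$

Let $A$ be the right derivative of $\psi$ at $\bar r$, and let $\varphi(r)=s+A(r-\bar r)$. By concavity, $0\le A\le\psi(\bar r)/\bar r$ and $\varphi\ge\psi$ on $[0,\infty)$.

The next lemma concerns a single input point. It provides a query intensity $q$ and an imputed loss $m$ that balance variance against label cost for every possible label.

**Lemma 3.** For every finitely supported $\pi$ on $\mathcal Z$, there are $q\in[\alpha s,1]$ and $m\colon\operatorname{supp}\pi\to[0,1]$ such that
$$\frac{\operatorname{Var}_{z\sim\pi}[\ell(z,y)-m(z)]}{q}+q\le2\varphi(\ell(\pi,y))+\alpha s\qquad\text{for all }y\in\mathcal Y.\tag{5}$$

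Inequality (5) controls an average over predictions, whereas we need to control every tree. Algorithm 2 achieves this by moving weight toward trees whose variance is large relative to their loss. It uses the Prod update of Cesa-Bianchi et al. (2007).

> **Algorithm 2: DESIGN**
>
> Set $M=5/(\alpha s)$ and $w(f)=1$ for all $f\in\mathcal F$. For $t=2\tau+1,\dots,3\tau$:
>
> 1. For each $x$, let $\pi_{t,x}$ be the law of $f(x)$ when $f$ is drawn in proportion to $w$. Let $q_t(x)$ and $m_t(x,\cdot)$ satisfy (5) for $\pi_{t,x}$.
> 2. Define $c_t(x,y)=\mathbb E_{z\sim\pi_{t,x}}[\ell(z,y)-m_t(x,z)]$ and $e_t(f;x,y)=\ell(f(x),y)-m_t(x,f(x))-c_t(x,y)$.
> 3. Set $U_t(f)=e_t(f;x_t,y_t)^2/q_t(x_t)+q_t(x_t)$ and $W_t(f)=2\varphi(\ell(f(x_t),y_t))+\alpha s$.
> 4. Multiply each $w(f)$ by $1+\alpha(U_t(f)-W_t(f))/M$.
>
> Return the averages $\bar q,\bar m$ of the functions $q_t,m_t$, and the average $\hat\mu$ of the numbers $q_t(x_t)$.

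Let $\bar c$ and $\bar e$ be the averages of the $c_t$ and the $e_t$. With expectations taken over a fresh pair $(x,y)$, define
$$\mu=\mathbb E[\bar q(x)],\qquad V(f)=\mathbb E\Big[\frac{\bar e(f;x,y)^2}{\bar q(x)}\Big],\qquad\rho(f)=\max\Big\{1,\frac{R(f)}{\bar r}\Big\}.$$

**Lemma 4.** Conditionally on the first $2\tau$ rounds, with probability at least $1-3\delta/8$, we have $|\hat\mu-\mu|\le2\alpha\mu$ and
$$V(f)+\mu\le2(1+13\alpha)\,s\,\rho(f)\qquad\text{for all }f\in\mathcal F .$$

In particular, $\mu V(f)\le(1+13\alpha)^2s^2\rho(f)^2$. This product of label rate and variance determines the leading term of the label complexity.

### 3.2 Sampling phase

The risk estimate and the penalty are
$$\widetilde R(f)=\frac1{T'}\sum_{t>3\tau}\Big[\bar m(x_t,f(x_t))+\frac{Q_t}{p(x_t)}\big(\ell(f(x_t),y_t)-\bar m(x_t,f(x_t))\big)\Big],$$
$$\operatorname{pen}(f)=(1+17\alpha)\,\omega\sqrt{L_{K(f)}},\qquad\text{where}\quad\omega^2=\frac{\epsilon^2}{\sigma}+\frac{\min\{1,4\bar r\}}{T}.$$
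The estimates are accurate up to a common shift, which does not affect the minimizer.

**Lemma 5.** Condition on the first $3\tau$ rounds, and suppose that the conclusions of Lemmas 2 and 4 hold. There is a random variable $C$, the same for all trees, with the following property. For each $f\in\mathcal F$ and $0<L\le\sigma$, each of the two inequalities
$$\pm\big(\widetilde R(f)-C-R(f)\big)\le(1+17\alpha)\,\rho(f)\,\omega\sqrt L$$
holds with probability at least $1-e^{-L}$.

The weights $w(f)$ factor over the leaves of $f$, and $\widetilde R(f)$ is a sum over leaves. All sums and minima over $\mathcal F$ can therefore be computed by dynamic programming over at most $(\tau+2)^{2D}$ boxes. Condition (5) is a convex feasibility problem in at most $|\mathcal H|+1$ variables. The number of boxes is exponential in $D$, so the search is more expensive than the greedy search of ARBAL.

## 4. Theoretical analysis

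### 4.1 Generalization error and label complexity

**Theorem 6.** Assume (4). For every distribution, with probability at least $1-\delta$, VARBAL returns a tree $\hat h$ with at most $\kappa$ leaves such that
$$R(\hat h)\le\min_{K\le\kappa}\Bigg\{R_K+(1+25\alpha)\sqrt{\sigma_K\Big(\frac{\epsilon^2}{\sigma}+\frac{\min\{1,4R_\kappa\}}{T}\Big)}\Bigg\},$$
and the number of labels it requests is at most
$$2(1+15\alpha)\,\psi(R_\kappa)^2\,\frac{\sigma}{\epsilon^2}+\frac{3\sigma}{\alpha^2\epsilon}.$$

The algorithm needs to know neither $R_\kappa$ nor the best number of regions. For fixed $\alpha$, it reaches excess error $O(\epsilon)$ in $O(\sigma(R_\kappa+\epsilon)/\epsilon^2)$ rounds, which is the usual sample size for passive learning. Taking $\alpha=1/100$ and $\epsilon=\sqrt{\sigma/T}$ gives a statement in the form of (1).

**Corollary 7.** Let $T\ge10^8\sigma$. With probability at least $1-\delta$,
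$$R(\hat h)\le\min_{K\le\kappa}\Big\{R_K+2\sqrt{\sigma_K/T}\Big\},$$
and at most $2.3\,\psi(R_\kappa)^2\,T+3\cdot10^4\sqrt{\sigma T}$ labels are requested.

For smaller $T$ this label bound exceeds $T$, and passive structural risk minimization gives the same error bound up to a constant factor.

To compare with Theorem 3 of Cortes et al. (2020), let $K$ be the number of regions that ARBAL produces. On the event of their theorem, $R_\kappa\le R_K\le R_U$. Moreover, $\sigma_K\le4L_K\le4K\sigma_T/(\kappa D)$. Hence
$$R(\hat h)\le R_K+\frac1{\sqrt{2\kappa D}}\sqrt{\frac{32K\sigma_T}{T}} .$$
By (3), our leading label term is at most $2.3R_UT$, against their $4\theta_{\max}R_UT$. Here $\theta_{\max}\ge1$, unless all hypotheses incur the same loss almost surely. Our second label term has order at most that of their term $\theta_{\max}\sqrt{K\sigma_TT}$, with a larger absolute constant that we have not optimized.

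One can also keep ARBAL's greedy partition and replace only its IWAL phase. To do so, apply Theorem 6 to the remaining rounds with $\kappa=1$, taking for $\mathcal H$ the product class of that partition. The weights then factor over the given regions, so no search over boxes is needed.

### 4.2 A matching lower bound

In this section $\mathcal X=\mathbb R^D$. We fix the loss, $D$, $\kappa$, and a level $r>0$ with $\psi(r)>0$.

**Theorem 8.** For every $\alpha\in(0,1)$ there is $\delta_0=\delta_0(\alpha,\kappa)>0$ with the following property. Consider any sequence of triples $(\epsilon,N,T)$ with $\epsilon\to0$, $N\to\infty$ and $\log T=o(\log N)$. For all sufficiently late triples there is a set $\mathcal H$ of $N$ hypotheses for which the following holds.

For every $T$-round algorithm that returns a tree with at most $T$ leaves, there is a distribution with $R_\kappa\le r$ under which, with probability at least $\delta_0$, either $R(\hat h)>R_\kappa+\epsilon$ or the algorithm requests more than
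$$2(1-\alpha)\,\psi(r)^2\,\frac{\kappa\log N}{\epsilon^2}$$
labels. For the binary zero-one loss and $r\le1/2$, the same holds for algorithms that return an arbitrary classifier.

Some restriction on the output is needed for general losses. For the square loss, for example, averaging predictions gives faster rates even in passive learning.

Let $n^*$ be the minimax label complexity. That is, $n^*$ is the least $n$ such that every $\mathcal H$ with $|\mathcal H|\le N$ admits a $T$-round algorithm with the following guarantee: whenever $R_\kappa\le r$, with probability at least $1-\delta$, it requests at most $n$ labels and returns a tree with at most $\kappa$ leaves and error at most $R_\kappa+\epsilon$.

**Corollary 9.** If $\epsilon\to0$, $\delta\to0$, $\log(T/\delta)=o(\log N)$ and $\log N=o(\epsilon^2T)$, then
$$n^*=(2+o(1))\,\psi(r)^2\,\frac{\kappa\log N}{\epsilon^2}.$$

The conditions say that $\log N$ dominates the other logarithms and that unlabeled points are plentiful. They hold, for example, for $N=\lceil e^{1/\epsilon}\rceil$, $T=\lceil\epsilon^{-4}\rceil$ and $\delta=\epsilon$.

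For $\kappa=1$ and the binary zero-one loss with $r\le1/2$, the label complexity is thus $(2+o(1))r^2\log N/\epsilon^2$, for proper and improper learners alike. Hanneke (2025) established this order of growth, and the constant is new. Our statement concerns the worst class of a given size. His bound can be smaller for a particular class of small VC dimension or star number.

## 5. Examples

**Proposition 10.**

(a) Suppose $\ell(z,y)=\|a(z)-b(y)\|^2$ for maps $a,b$ into a Hilbert space. Then $\psi(r)\le r$. In particular, $\psi(r)=r$ for $r\le1/2$ for the zero-one loss with two or more classes, the absolute and square losses on $[0,1]^2$, and the hinge loss $(1-yz)/2$ on $[-1,1]\times\{\pm1\}$.

(b) Let $\ell(z,y)=|z-y|^p$ on $[0,1]\times\{0,1\}$, with $p\ge2$. For $r\le1$,
$$\tfrac18\,r^{1/2+1/p}\le\psi(r)\le p\,2^{p/2}\,r^{1/2+1/p}.$$

(c) Let $\ell(z,y)=[\log(1+e^{-yz})-\log(1+e^{-B})]/B$ on $[-B,B]\times\{\pm1\}$, which is the logistic loss rescaled to $[0,1]$. For $e^{-B/2}/B\le r\le1$,
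$$\tfrac18\sqrt r\le\psi(r)\le\sqrt r .$$

Passive empirical risk minimization uses $O(\sigma(r+\epsilon)/\epsilon^2)$ labels for any bounded loss. Relative to its leading term, active learning saves a factor of order $r$ in case (a), which includes regression with real labels, and $r^{2/p}$ in case (b).

Case (c) is the loss used in the experiments of Cortes et al. (2020). In the stated range of $r$, the linear dependence of their label bound on the best-in-class error cannot be improved in the worst case, although the factor $\theta_{\max}$ can be removed.

## 6. Conclusion

An on-line active learner can compete with the best tree partition under any bounded loss, without a disagreement coefficient. The leading term of the minimax label complexity depends on the loss only through the interaction modulus $\psi$, and VARBAL attains it with the exact constant. We do not know the optimal lower-order term. It also remains open whether the same guarantee can be obtained efficiently from a risk minimization oracle.

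## Appendix A. Standard tools

**Minimax theorem** (Fan, 1953). Let $\mathcal C$ be a compact convex subset of a Euclidean space and $\mathcal P$ a convex set. Suppose $\Phi\colon\mathcal C\times\mathcal P\to\mathbb R$ is continuous and convex in its first argument and concave in its second. Then $\min_{\mathcal C}\sup_{\mathcal P}\Phi=\sup_{\mathcal P}\min_{\mathcal C}\Phi$.

**Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Consider $k$ i.i.d. centered variables with variance at most $v$ and absolute value at most $b$. Their average exceeds $\sqrt{2vL/k}+bL/(3k)$ with probability at most $e^{-L}$.

**Multiplicative Chernoff bound.** Let $X_1,\dots,X_k\in[0,1]$ be adapted to a filtration, with conditional means $\nu_t$. For $a\in(0,1]$ and $L>0$, each of the inequalities
$$\sum_tX_t\le(1+a)\sum_t\nu_t+\frac La,\qquad\sum_tX_t\ge(1-a)\sum_t\nu_t-\frac La\tag{6}$$
holds with probability at least $1-e^{-L}$. Indeed, by convexity the conditional mean of $e^{\pm aX_t}$ is at most $\exp((e^{\pm a}-1)\nu_t)\le\exp((\pm a+a^2)\nu_t)$. Markov's inequality for the resulting supermartingales gives (6).

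## Appendix B. Proofs of the upper bounds

Numerical inequalities in this appendix use $\alpha\le1/100$. Since $\sigma\ge L_\kappa\ge2\kappa$, condition (4) gives
$$2\kappa\le\tau\le\frac{2\sigma}{\alpha\epsilon}\le2\alpha T,\qquad T'\ge\frac T2\ge\tau,\qquad\frac{\sigma}{\alpha\tau}\le\epsilon .$$
By (3) and (4) we also have $\sqrt\epsilon/\alpha\le s\le2$. Hence $\epsilon\le\alpha^2s^2$ and $\epsilon\le\alpha\sqrt\epsilon\le\alpha^2s$.

There are at most $4^{K-1}$ tree shapes with $K$ leaves, and $\tau+1\le T$. So $\mathcal F$ contains at most $(4DT)^{K-1}|\mathcal H|^K$ trees with $K$ leaves, and
$$|\mathcal F|\,e^{-\sigma}\le\sum_{f\in\mathcal F}e^{-L_{K(f)}}\le\frac\delta{16}\sum_{K\ge1}2^{-(K-1)}=\frac\delta8 .\tag{7}$$

**Proof of Lemma 1.** We use a standard sample compression argument. Fix a tree $g$ with $K$ leaves and $R(g)\le R_K+L_K/\tau$, with tests $x[d_i]\le c_i$ for $i<K$. Let $c_i'$ be the largest element of $\{-\infty,x_1[d_i],\dots,x_\tau[d_i]\}$ not exceeding $c_i$. Let $f_K$ be $g$ with these new thresholds. The two trees agree outside the set
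$$G=\bigcup_{i<K}\{x:c_i'<x[d_i]\le c_i\},$$
which contains none of $x_1,\dots,x_\tau$.

The set $G$ is one of at most $T^{K-1}$ candidates, obtained by choosing for each $i$ either $-\infty$ or a sample index. Each candidate depends on at most $K-1$ sample points, and at least $\tau/2$ other points remain. The probability that a given candidate has mass above $2L_K/\tau$ and misses all those points is at most $e^{-L_K}$. Since $T^{K-1}e^{-L_K}\le\delta/16$, with the stated probability
$$R(f_K)\le R_K+3L_K/\tau\le R_K+3\alpha\epsilon\,\sigma_K/\sigma .\qquad\square$$

**Proof of Lemma 2.** Apply Lemma 1 with $K=\kappa$ and condition on $\mathcal F$. Use (6) with $a=\alpha$ and $L=\sigma$, taking the lower bound for every $f\in\mathcal F$ and the upper bound for $f_\kappa$. By (7), the total failure probability is at most $\delta/16+\delta/8+\delta/16$. Outside the failure event,
$$(1-\alpha)R_\kappa-\epsilon\le\hat r\le(1+\alpha)(R_\kappa+3\alpha\epsilon)+\epsilon .$$
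Substituting in $\bar r=(1+3\alpha)\hat r+4\epsilon$ gives both bounds. Finally, $R(f_\kappa)\le R_\kappa+3\alpha\epsilon\le\bar r$. $\square$

**Proof of Lemma 3.** For $(q,m)\in[\alpha s,1]\times[0,1]^{\operatorname{supp}\pi}$ and finitely supported $P$, let
$$\Phi(q,m;P)=\mathbb E_{y\sim P}\Big[\frac{\operatorname{Var}_{z\sim\pi}[\ell(z,y)-m(z)]}{q}+q-2\varphi(\ell(\pi,y))\Big].$$
This function is affine in $P$. It is continuous and jointly convex in $(q,m)$, because $(u,q)\mapsto u^2/q$ is convex for $q>0$.

Given $P$, write $\iota=\iota(\pi,P)$, and choose $m=\ell(\cdot,P)$ and $q=\iota+\alpha s\le1$. The expected variance then equals $\iota^2$. Since $\varphi$ is affine and $\iota\le\psi(\ell(\pi,P))\le\varphi(\ell(\pi,P))$,
$$\Phi(q,m;P)\le2\iota+\alpha s-2\varphi(\ell(\pi,P))\le\alpha s .$$
By the minimax theorem, a single pair $(q,m)$ satisfies $\Phi\le\alpha s$ for every $P$. Taking point masses for $P$ gives (5). $\square$

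**Proof of Lemma 4.** We first check that $U_t(f),W_t(f)\in[0,M]$. Since $|e_t|\le2$ and $q_t\in[\alpha s,1]$, we have $0\le U_t\le4/(\alpha s)+1\le M$. Next, $\bar r\ge4\epsilon$ and (3) give
$$\alpha sA\le\big(\alpha\psi(\bar r)+\sqrt\epsilon\big)\frac{\psi(\bar r)}{\bar r}\le\alpha+\sqrt{\epsilon/\bar r}\le1 .$$
Hence $0\le W_t\le(2+\alpha)s+2A\le5+2/(\alpha s)\le M$. In particular, all weights stay positive.

By (5), in each round the $w$-weighted mean of $U_t$ is at most that of $W_t$. The total weight therefore never increases, and every final weight is at most $|\mathcal F|\le e^\sigma$.

Fix $f$, and write $X_t=U_t(f)/M$ and $Y_t=W_t(f)/M$. Use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, together with $(X_t-Y_t)^2\le X_t+Y_t$. Taking the logarithm of the final weight of $f$ gives
$$(1-\alpha)\sum_tX_t\le(1+\alpha)\sum_tY_t+\frac\sigma\alpha .$$

Let $\bar U$ be the average over $t$ of the conditional means of $U_t(f)$. The conditional mean of $W_t(f)$ is $\bar W=2\varphi(R(f))+\alpha s$. Since $A\le s/\bar r$, we have $\bar W\le(2+\alpha)s\rho(f)$. Apply (6) with $a=\alpha$ and $L=\sigma$, from below to $X_t$ and from above to $Y_t$. By (7), with probability at least $1-\delta/4$, for all $f$,
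$$(1-\alpha)^2\bar U\le(1+\alpha)^2\bar W+\frac{3M\sigma}{\alpha\tau}.$$
The last term is at most $15\epsilon/(\alpha s)\le15\alpha s$. Thus
$$\bar U\le\frac{(1+\alpha)^2(2+\alpha)+15\alpha}{(1-\alpha)^2}\,s\rho(f)\le2(1+13\alpha)\,s\rho(f).$$
By the Cauchy–Schwarz inequality, $\bar e^2/\bar q\le\tau^{-1}\sum_te_t^2/q_t$ at every $(x,y)$. Hence $V(f)+\mu\le\bar U$.

Finally, the conditional means of the $q_t(x_t)$ average to $\mu$. By (6), $|\hat\mu-\mu|\le\alpha\mu+\epsilon$ with probability at least $1-\delta/8$. This suffices, because $\epsilon\le\alpha^2s\le\alpha\mu$. $\square$

**Proof of Lemma 5.** Set
$$C=\frac1{T'}\sum_{t>3\tau}\Big(\frac{Q_t}{p(x_t)}-1\Big)\bar c(x_t,y_t).$$
Then $\widetilde R(f)-C$ is the average of the $T'$ i.i.d. variables
$$\xi_t=\ell(f(x_t),y_t)+\Big(\frac{Q_t}{p(x_t)}-1\Big)\bar e(f;x_t,y_t).$$
The second summand has mean zero given $(x_t,y_t)$, so $\mathbb E[\xi_t]=R(f)$.

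*Variance.* Whether or not $p(x)=1$, we have $1/p(x)-1\le T'\hat\mu/(n\bar q(x))$. Therefore
$$\operatorname{Var}(\xi_t)\le\min\{R(f),1/4\}+\frac{T'\hat\mu V(f)}{n}.$$
Lemma 4 gives $\hat\mu V(f)\le(1+2\alpha)(1+13\alpha)^2s^2\rho(f)^2$. Using $n=2\sigma s^2/\epsilon^2$ and $T'\ge T/2$,
$$\frac{2\operatorname{Var}(\xi_t)}{T'}\le\rho(f)\frac{\min\{1,4\bar r\}}{T}+(1+2\alpha)(1+13\alpha)^2\rho(f)^2\frac{\epsilon^2}{\sigma}\le(1+15\alpha)^2\rho(f)^2\omega^2 .$$

*Range.* By Lemma 2 some tree has $\rho=1$. Applying Lemma 4 to that tree gives $\hat\mu\le3s$. Also $\bar q\ge\alpha s$, $n\ge2\sigma/(\alpha^2\epsilon)$ and $T'\alpha\epsilon/\sigma\ge1$. Hence
$$\frac1{p(x)}\le\max\Big\{1,\frac{3T'}{\alpha n}\Big\}\le\frac{3T'\alpha\epsilon}{2\sigma},\qquad|\xi_t-R(f)|\le1+\frac2{p(x_t)}\le\frac{4T'\alpha\epsilon}{\sigma}.$$

Bernstein's inequality bounds each one-sided deviation by
$$(1+15\alpha)\rho(f)\,\omega\sqrt L+\frac{4\alpha\epsilon L}{3\sigma}.$$
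For $L\le\sigma$ we have $\epsilon L/\sigma\le\omega\sqrt L$, which completes the proof. $\square$

**Proof of Theorem 6.** Define the deterministic quantities
$$\omega_0^2=\frac{\epsilon^2}\sigma+\frac{\min\{1,4R_\kappa\}}T,\qquad B_K=R_K+(1+25\alpha)\,\omega_0\sqrt{\sigma_K},$$
and fix $K\le\kappa$ minimizing $B_K$. We work on the events of Lemma 1 for this $K$, of Lemma 2 and of Lemma 4. Their total failure probability is at most $11\delta/16$.

*Generalization error.* By Lemma 2, $\min\{1,4\bar r\}\le(1+5\alpha)\min\{1,4R_\kappa\}+24\epsilon$. By (4), $24\epsilon/T\le24\alpha^2\epsilon^2/\sigma$. So $\omega^2\le(1+5\alpha)\omega_0^2$, and
$$(1+20\alpha)\,\omega\le(1+25\alpha)\,\omega_0 .\tag{8}$$
Condition (4) also gives $\omega_0\sqrt\sigma\le\epsilon+2\alpha\sqrt{R_\kappa\epsilon}\le\epsilon+\alpha(R_\kappa+\epsilon)$. Hence, by Lemma 2,
$$B_K\le B_\kappa\le(1+1.25\alpha)R_\kappa+1.3\epsilon<\bar r .\tag{9}$$
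By (8) and (9), every penalty is less than $\bar r$. By Lemma 1,
$$R(f_K)\le R_K+3\alpha\omega\sqrt{\sigma_K}\le B_K<\bar r,$$
so $\rho(f_K)=1$.

Apply Lemma 5 from below to every $f\in\mathcal F$ with $L=L_{K(f)}$, and from above to $f_K$ with $L=L_0$. By (7), this adds at most $3\delta/16$ to the failure probability. We obtain
$$\begin{aligned}R(\hat h)-(\rho(\hat h)-1)\operatorname{pen}(\hat h)&\le\widetilde R(\hat h)-C+\operatorname{pen}(\hat h)\\&\le\widetilde R(f_K)-C+\operatorname{pen}(f_K)\\&\le R(f_K)+(1+17\alpha)\,\omega\big(\sqrt{L_0}+\sqrt{L_K}\big)\\&\le R_K+(1+20\alpha)\,\omega\sqrt{\sigma_K}\;\le\;B_K .\end{aligned}$$
If $\rho(\hat h)>1$, the left side equals $\bar r+(\rho(\hat h)-1)(\bar r-\operatorname{pen}(\hat h))\ge\bar r$, which contradicts (9). Thus $\rho(\hat h)=1$ and $R(\hat h)\le B_K$.

*Label complexity.* Given the design phase, the expected number of later requests is at most $n\mu/\hat\mu\le n/(1-2\alpha)$. By (6), except with probability $\delta/16$, the total number of requests is at most
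$$2\tau+\frac{1+\alpha}{1-2\alpha}\,n+\frac\sigma\alpha .$$
By (3) and Lemma 2, $\psi(\bar r)\le(1+5\alpha)\psi(R_\kappa)+\sqrt{6\epsilon}$. Therefore
$$s^2\le(1+\alpha)(1+5\alpha)^2\psi(R_\kappa)^2+6\Big(1+\frac1\alpha\Big)\epsilon+\frac\epsilon{\alpha^2},$$
and
$$\frac{1+\alpha}{1-2\alpha}\,n\le2(1+15\alpha)\,\psi(R_\kappa)^2\frac\sigma{\epsilon^2}+\frac{2.2\,\sigma}{\alpha^2\epsilon}.$$
Since $2\tau+\sigma/\alpha\le0.1\,\sigma/(\alpha^2\epsilon)$, the label bound follows. The total failure probability is at most $15\delta/16$. $\square$

**Proof of Corollary 7.** For $\alpha=1/100$ and $\epsilon=\sqrt{\sigma/T}$, condition (4) is equivalent to $T\ge10^8\sigma$. Apply Theorem 6 and use $1.25\sqrt2<2$. $\square$

## Appendix C. Proof of the lower bound

**Proof of Theorem 8.** The notation introduced in this proof is local to it. Let $n=2(1-\alpha)\psi(r)^2\kappa\log N/\epsilon^2$. Choose $\beta\in(0,1/8)$, depending only on $\alpha$, such that
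$$(1-\beta)^2\sqrt{\frac{1-4\beta}{(1+\beta)(1-\alpha)}}>1.\tag{10}$$
If the algorithm is about to exceed $n$ requests, stop it and return an arbitrary hypothesis. It suffices to show that this truncated algorithm has excess error above $\epsilon$ with probability at least $\delta_0$. All asymptotic estimates below are uniform over algorithms.

*Step 1: the hypothesis set.* By (2), there is a fixed finite family $(a_j,\pi_j,P_j)$ with
$$r_0=\sum_ja_j\ell(\pi_j,P_j)\le r,\qquad\psi_0=\sum_ja_j\iota_j\ge(1-\beta)\psi(r),$$
where $\iota_j=\iota(\pi_j,P_j)$. Let $I_j$ be the corresponding interaction term. Set $u_j=I_j/\iota_j$, or $u_j=0$ if $\iota_j=0$. The $u_j$ are bounded by a constant $u_{\max}$ and have mean zero in each argument. Under $\pi_j\otimes P_j$ they satisfy $\mathbb E[u_j^2]\le1$ and $\mathbb E[u_j\ell]=\iota_j$.

Let $x[1]$ be uniform on $[0,\kappa)$ and let all other coordinates be zero. Call $[k-1,k)$ *block* $k$, and cut each block into $\lceil T/(\beta\epsilon)\rceil$ equal *cells*. Cut each cell into intervals indexed by $(j,z_1,\dots,z_N)$, of relative length $a_j\prod_i\pi_j(z_i)$. On such an interval define $h_i(x)=z_i$, and let $\mathcal H=\{h_1,\dots,h_N\}$. Within every cell, the type $j$ then has law $(a_j)$, and given $j$ the predictions $z_i$ are i.i.d. from $\pi_j$.

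Under the *null* distribution, the label of a point of type $j$ has law $P_j$. We write $\mathbb P_0$ and $\mathbb E_0$ for a run of the algorithm under this distribution.

*Step 2: the alternatives.* Let $S_k$ be the set of rounds in which a label is requested in block $k$. The vector $(\lfloor\kappa|S_k|/(\beta n)\rfloor)_{k\le\kappa}$ has nonnegative integer entries with sum at most $\kappa/\beta$. It therefore takes at most $2^{\kappa+\kappa/\beta}$ values. Take its most likely value under $\mathbb P_0$, add one to each entry, and multiply by $\beta n/\kappa$. This gives deterministic numbers $m_k\ge\beta n/\kappa$ with $\sum_km_k\le(1+\beta)n$, such that the event
$$E=\{|S_k|\le m_k\text{ for all }k\}$$
satisfies $\mathbb P_0(E)\ge p_0:=2^{-\kappa-\kappa/\beta}$.

Set $\lambda_k=\sqrt{2(1-4\beta)\log N/m_k}$, and note that $\lambda_k=O(\epsilon)$. For $\mathbf i=(i_1,\dots,i_\kappa)\in[N]^\kappa$, define the label law in block $k$ by
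$$P_{\mathbf i}(y\mid x)=P_j(y)\big(1-\lambda_ku_j(z_{i_k},y)\big).$$
This is a probability distribution once $\lambda_ku_{\max}<1$.

On any cell of block $k$, the conditional error of $h_i$ is $r_0-\lambda_k\psi_0$ if $i=i_k$, and $r_0$ otherwise. Hence $R_\kappa\le r_0-\Gamma\le r$, where $\Gamma=\psi_0\,\kappa^{-1}\sum_k\lambda_k$. By convexity of $m\mapsto m^{-1/2}$ and (10),
$$(1-\beta)\Gamma\ge(1-\beta)^2\psi(r)\sqrt{\frac{2(1-4\beta)\kappa\log N}{(1+\beta)n}}>\epsilon .\tag{11}$$

*Step 3: reduction to a short list.* Let $G\subseteq[N]$ be the set of indices used at the leaves of $\hat h$, so $|G|\le T$. The thresholds of $\hat h$ cut at most $T$ cells, of total mass at most $\beta\epsilon$. If no $i_k$ belongs to $G$, then $\hat h$ has conditional error $r_0$ on every uncut cell. Its excess error is then at least $\Gamma-\beta\epsilon$, which exceeds $\epsilon$ by (11).

For the binary zero-one loss and an arbitrary classifier $\hat h$, we use a specific family and a different list. Give weight $2r$ to a type with $\pi$ and $P$ uniform on $\{\pm1\}$, and weight $1-2r$ to a type with $z=y=1$. On the first type $u(z,y)=-zy$. By Proposition 10(a), $r_0=\psi_0=r=\psi(r)$.

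Let $C_{k,i}$ be the mean of $\hat h(x)z_i$, given that $x$ is in block $k$ and of the first type. The $z_i$ are orthonormal there, so Bessel's inequality gives $\sum_iC_{k,i}^2\le1$. Thus the set $G=\{i:C_{k,i}>\beta\text{ for some }k\}$ has at most $\kappa/\beta^2$ elements. If no $i_k$ belongs to $G$, then
$$R(\hat h)\ge r-\frac r\kappa\sum_k\lambda_kC_{k,i_k}\ge r-\beta\Gamma,$$
and the excess error again exceeds $\epsilon$ by (11).

In both cases $G$ is determined by the output, $|G|\le T+\kappa/\beta^2$, and the algorithm fails if $G$ contains no $i_k$.

*Step 4: change of measure.* Let $j_t$ and $z_{t,i}$ be the type and the predictions at $x_t$. For $S\subseteq[T]$, define
$$\Lambda_{k,i}(S)=\prod_{t\in S}\big(1-\lambda_ku_{j_t}(z_{t,i},y_t)\big).$$
The likelihood ratio of the algorithm's transcript under $\mathbf i$, relative to the null, is $\prod_k\Lambda_{k,i_k}(S_k)$. The failure probability, averaged over a uniformly random $\mathbf i$, is therefore at least
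$$\mathbb E_0\Big[\prod_{k=1}^\kappa Z_k\Big],\qquad\text{where}\quad Z_k=\frac1N\sum_{i\notin G}\Lambda_{k,i}(S_k).\tag{12}$$
We will show that, for each $k$,
$$\mathbb P_0\big(|S_k|\le m_k\text{ and }Z_k<1/2\big)=o(1).\tag{13}$$
Then (12) is at least $2^{-\kappa}(p_0-o(1))$, and some $\mathbf i$ proves the theorem with $\delta_0=2^{-\kappa-1}p_0$.

*Step 5: proof of (13).* Fix $k$, and work under the null with all $T$ labels drawn, whether or not they are requested. Let $b_t=\mathbb E_{z\sim\pi_{j_t}}[u_{j_t}(z,y_t)^2]$. Call $S\subseteq[T]$ *light* if $\sum_{t\in S}b_t\le(1+\beta)m_k$.

We first show that $S_k$ is usually light when $|S_k|\le m_k$. The decision in round $t$ is made before $y_t$ is seen. Given the past, $x_t$ and this decision, $b_t$ has mean at most $1$ and lies in $[0,u_{\max}^2]$. The sum over $t\in S_k$ of the centered $b_t$ is thus a martingale with second moment at most $nu_{\max}^4$. By Chebyshev's inequality,
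$$\mathbb P_0\big(|S_k|\le m_k\text{ and }S_k\text{ is not light}\big)\le\frac{nu_{\max}^4}{\beta^2m_k^2}=o(1).\tag{14}$$

Next we treat all light sets at once, which removes the adaptivity of $S_k$. Condition on $(j_t,y_t)_{t\le T}$. This determines the light sets, and the $z_{t,i}$ remain independent with laws $\pi_{j_t}$. Fix a light $S$. The variables $\Lambda_i=\Lambda_{k,i}(S)$ are i.i.d. over $i$, and
$$\mathbb E\big[\Lambda_i\,1\{\Lambda_i\le N^{1-\beta}\}\big]=\widetilde{\mathbb P}\big(\log\Lambda_i\le(1-\beta)\log N\big).$$
Here, under $\widetilde{\mathbb P}$, the $z_{t,i}$ for $t\in S$ are independent with laws $\pi_{j_t}(z)(1-\lambda_ku_{j_t}(z,y_t))$.

For all sufficiently small $|v|$,
$$(1+v)\log(1+v)\le v+(1+\beta)v^2/2,\qquad(1+v)\log^2(1+v)\le2v^2 .$$
Apply these with $v=-\lambda_ku_{j_t}(z,y_t)$, which has mean zero and second moment $\lambda_k^2b_t$ under $\pi_{j_t}$. Under $\widetilde{\mathbb P}$, the mean of $\log\Lambda_i$ is then at most
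$$(1+\beta)^2\lambda_k^2m_k/2=(1+\beta)^2(1-4\beta)\log N\le(1-2\beta)\log N,$$
and its variance is at most $2(1+\beta)\lambda_k^2m_k\le4\log N$. By Chebyshev's inequality, for large $N$,
$$\mathbb E\big[\min\{\Lambda_i,N^{1-\beta}\}\big]\ge1-\frac4{\beta^2\log N}\ge\frac34 .$$

Let $X_i=\min\{\Lambda_i/N^{1-\beta},1\}$. Apply (6) with $a=1/10$ and $L=T+\log N$, and take a union bound over the at most $2^T$ light sets. With probability at least $1-1/N$, every light $S$ satisfies
$$\sum_{i=1}^NX_i\ge0.675\,N^\beta-10(T+\log N).$$
Deleting the indices in $G$ lowers this sum by at most $|G|$. Hence, for every light $S$ and every $G$ of size at most $T+\kappa/\beta^2$,
$$\frac1N\sum_{i\notin G}\Lambda_{k,i}(S)\ge0.675-\frac{11T+10\log N+\kappa/\beta^2}{N^\beta}.$$
The right side is eventually at least $1/2$, because $\log T=o(\log N)$. Together with (14), this proves (13). $\square$

**Proof of Corollary 9.** Since $\delta\to0$, Theorem 8 gives the lower bound with the factor $1-\alpha$, for every fixed $\alpha$.

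For the upper bound, the assumptions give $\sigma\le(1+o(1))\kappa\log N$ and $\sigma/T=o(\epsilon^2)$. Fix $\alpha\le1/100$ and run VARBAL with accuracy $\epsilon/(1+26\alpha)$. Eventually (4) holds, and the excess error in Theorem 6 is at most $\epsilon$. The number of labels is at most
$$\big(2(1+15\alpha)(1+26\alpha)^2\psi(r)^2+o(1)\big)\frac{\kappa\log N}{\epsilon^2}.$$
Letting $\alpha\to0$ in both bounds completes the proof. $\square$

## Appendix D. Computation of the interaction modulus

**Proof of Proposition 10.** By Jensen's inequality, any nondecreasing concave upper bound on $\iota(\pi,P)$, as a function of $\ell(\pi,P)$, is also an upper bound on $\psi$.

(a) Here $I(z,y)=-2\langle a(z)-\mathbb Ea,\;b(y)-\mathbb Eb\rangle$. Let $v_a=\mathbb E\|a-\mathbb Ea\|^2$ and $v_b=\mathbb E\|b-\mathbb Eb\|^2$. Then
$$\iota\le2\sqrt{v_av_b}\le v_a+v_b\le\ell(\pi,P),$$
so $\psi(r)\le r$.

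The listed losses have this form. For the zero-one loss, map the classes to orthogonal vectors of norm $1/\sqrt2$. For the square loss, use the identity. For the absolute loss, map $z$ to $1_{[0,z]}\in L^2[0,1]$. The hinge loss equals $|z-y|/2$, which is an absolute loss after rescaling.

Each of these losses restricts to the binary zero-one loss on two predictions and two labels. The uniform distributions on them have $\iota=\ell(\pi,P)=1/2$. Giving this pair weight $2r$, and a pair of point masses with zero loss weight $1-2r$, shows that $\psi(r)\ge r$.

In (b) and (c) the labels are binary. Let $\eta=P(y=1)$, and let $\Delta(z)$ be the loss of $z$ on label $1$ minus its loss on the other label. Then $I(z,y)=(1\{y=1\}-\eta)(\Delta(z)-\mathbb E_\pi\Delta)$, so
$$\iota^2=\eta(1-\eta)\operatorname{Var}_\pi(\Delta).$$

(b) Write $r'=\ell(\pi,P)$. The function $\Delta(z)=(1-z)^p-z^p$ is $p$-Lipschitz, and $\operatorname{Var}_\pi(z)\le\mathbb E(z-y)^2\le(r')^{2/p}$. For an independent copy $y'$ of $y$, we have $\eta(1-\eta)=\frac12\mathbb E|y-y'|^p\le2^{p-1}r'$. Hence $\iota\le p\,2^{p/2}(r')^{1/2+1/p}$, and this bound is concave in $r'$.

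For the lower bound, take $\eta=r/2$ and $\pi$ uniform on $\{0,z_1\}$, where $z_1=(r/2)^{1/p}$. The mean loss is at most $r$. Since $\Delta(0)-\Delta(z_1)\ge z_1$, we get $\iota\ge(\sqrt r/2)(z_1/2)\ge r^{1/2+1/p}/8$.

(c) The upper bound is (3). For the lower bound, note that $\Delta(z)=-z/B$. Take $\eta=r/2$ and $\pi$ uniform on $\{-B,-B/2\}$. The mean loss is at most $r/2+e^{-B/2}/(2B)\le r$, and $\iota=\frac14\sqrt{\eta(1-\eta)}\ge\sqrt r/8$. $\square$
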